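# Friend or Foe: A Short Proof of the Limits of Advice against No-Regret Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Handina, Li, Panaganti, Mazumdar and Wierman (2026) showed that an optimizer facing a no-regret learner cannot both approach its Stackelberg value under accurate advice and keep sublinear regret under inaccurate advice. We give an elementary proof of this theorem. It uses a single $2\times2$ matrix $\mathbf A$, with learner payoffs $\mathbf A$ or $-\mathbf A$, and a learner that changes its action at most once. No regret-minimization algorithm is needed. The argument covers randomized optimizers and every accuracy threshold $\delta\in(0,2)$. It shows that a robust optimizer cannot guarantee any positive fraction of the Stackelberg value, even with exact advice.

## 1 INTRODUCTION

A player who knows the payoffs of a learning opponent can profit from that knowledge. Under mild conditions, repeating a suitable mixed strategy against a no-regret learner earns nearly the Stackelberg value (Deng et al., 2019). Often, however, the player has only a prediction of those payoffs. One would then like an algorithm that collects the Stackelberg value when the prediction is good and has no regret when it is bad.

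The main theorem of Handina et al. (2026, Theorem 3.13) says that no such algorithm exists. Their proof posits a game with a punishing action and a second payoff matrix under which the punishment is a best response. It modifies a black-box no-swap-regret algorithm using two thresholds on the number of visits to a best-response region, and ends with a case analysis on the growth of that number. This leads us to ask:

<p align="center"><i>How little is needed to see that the two guarantees conflict?</i></p>

**Contributions:** We prove the theorem (Theorem 3.3) by comparing a common-interest game with a zero-sum game. In each, the learner has one action that is a best response to everything. Playing that action replaces the no-swap-regret algorithm, and the learner's regret bound can be read off a running sum. The games are explicit, so their hypotheses are checked in one small table. Beyond that table, the proof consists of three short steps and uses only Markov's inequality.

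### 1.1 Related Work

**Hidden Payoffs and Imitation:** Followers who imitate another payoff matrix are studied by Birmpas et al. (2020), and limits on learning from a strategic opponent by Ananthakrishnan et al. (2024). The closest precursor of the theorem is due to Zhang et al. (2025, Theorem 1). They give two games with the same optimizer payoffs such that no optimizer attains the Stackelberg value in both against all no-regret learners. Handina et al. (2026) use a similar indistinguishability argument for advice. We take from these two papers the plan of the proof, in which a learner spends a sublinear regret budget to pass for another type. Our contribution is the instance and its short analysis. The words "friend" and "foe" are borrowed from Littman (2001).

**Algorithms with Predictions:** Consistency under good predictions and robustness under bad ones are the standard goals in this area (Lykouris and Vassilvitskii, 2018). We use the versions formulated for repeated games by Handina et al. (2026).

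**Playing against No-Regret Learners:** Brown et al. (2023) study trade-offs between reward and regret. They construct learners that follow a script and revert to a no-regret algorithm once the opponent has deviated enough. Our learner is a trigger strategy of this kind, with a constant action as its fallback.

## 2 PRELIMINARIES

We work in the model of Handina et al. (2026). A bimatrix game $G=(\mathbf A,\mathbf B)$ with finite action sets $\mathcal A,\mathcal B$ is repeated for a known number $T$ of rounds. In round $t$ the players simultaneously choose $\alpha_t\in\Delta(\mathcal A)$ and $\beta_t\in\Delta(\mathcal B)$. They receive $u_A(\alpha_t,\beta_t)=\alpha_t^\top\mathbf A\beta_t$ and $u_B(\alpha_t,\beta_t)=\alpha_t^\top\mathbf B\beta_t$, and then observe both strategies.

**Learner** (Player B): The learner's *swap regret* is
$$\max_{\sigma:\mathcal B\to\mathcal B}\ \sum_{t=1}^T\big[u_B(\alpha_t,\sigma(\beta_t))-u_B(\alpha_t,\beta_t)\big],$$
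where $\sigma$ is extended linearly to mixed strategies. *External regret* allows only constant maps $\sigma$. A learner is *no-swap-regret*, respectively *no-regret*, if the corresponding quantity has an $o(T)$ upper bound valid for all sequences $\alpha_1,\dots,\alpha_T$. Both regrets are at most the sum over $t$ of the *shortfalls*
$$\max_{b\in\mathcal B}u_B(\alpha_t,b)-u_B(\alpha_t,\beta_t).$$

**Optimizer** (Player A): Let $F(\alpha)$ be the optimizer's payoff when the learner best responds to $\alpha$, with ties resolved in the optimizer's favor. A *Stackelberg strategy* $\alpha^\star$ maximizes $F$, and $V=F(\alpha^\star)$ is the *Stackelberg value*. The optimizer's regret is $\max_{a\in\mathcal A}\sum_t[u_A(a,\beta_t)-u_A(\alpha_t,\beta_t)]$.

### 2.1 Form of Advice

The advice is a predicted matrix $\mathbf B_{pred}$. An *advice-augmented algorithm* $ALG$ chooses $\alpha_t$ from $\mathbf A$, $\mathbf B_{pred}$, $T$, a threshold $\delta$, the history, and possibly a random seed. It is not given $\mathbf B$. As in the original theorem, games must satisfy the following condition.

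**Assumption 2.1.** The Stackelberg strategy is unique. For each $b\in\mathcal B$, the set of strategies to which $b$ is a best response has normalized volume either $0$ or at least $1/\mathrm{poly}(\varepsilon^{-1})$, where $\varepsilon$ is a fixed accuracy parameter.

## 3 THEORETICAL RESULTS

We first specify the two guarantees, then present the example, and finally state the theorem. Proofs are in Appendix A.

### 3.1 Quality of Advice

**Definition 3.1.** Let $\mathcal S(\mathbf B_{pred})$ be the Stackelberg strategy of $(\mathbf A,\mathbf B_{pred})$. With $F$, $V$ and $\alpha^\star$ computed in the true game, set
$$\Gamma(\mathbf B,\mathbf B_{pred})=\big|V-F(\mathcal S(\mathbf B_{pred}))\big|,\qquad \kappa(\delta)=\max_{\|\alpha-\alpha^\star\|_1\ge\delta}F(\alpha).$$

Definition 3.11 of Handina et al. (2026) prints the constraint as $\|\alpha-\alpha^\star\|_1\le\delta$. Read literally, this gives $\kappa(\delta)=V$, and any no-regret algorithm would satisfy both conditions below. We use the direction needed in the proof of their Proposition 3.12. The other natural corrections are to maximize over the sphere of radius $\delta$ or to minimize over the ball. All three give the same values in our games, so our proof applies to each.

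**Definition 3.2.** Against a given class of learners, $ALG$ is

- *$\delta$-consistent* if $\ \mathbb E\sum_{t=1}^T u_A(\alpha_t,\beta_t)\ge\kappa(\delta)T-o(T)$ whenever $\Gamma(\mathbf B,\mathbf B_{pred})<V-\kappa(\delta)$;
- *$\delta$-robust* if its expected regret is at most $o(T)$ whenever $\Gamma(\mathbf B,\mathbf B_{pred})\ge V-\kappa(\delta)$.

As in the original proof, the guarantees must hold whichever admissible matrix $\mathbf B$ the learner has (see also Remark A.1). We allow the $o(T)$ terms to depend on $\mathbf B$ and on the learner, which only strengthens an impossibility result.

### 3.2 Motivating Example: Friend or Foe

Let
$$\mathbf A=\begin{bmatrix}1&-1\\0&0\end{bmatrix},\qquad G^+=(\mathbf A,\mathbf A),\qquad G^-=(\mathbf A,-\mathbf A),\qquad \mathbf B_{pred}=\mathbf A.$$
Identify $\alpha$ with the probability $x$ of the first row $a_1$, which we call the *stake*. Then
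$$u_A(x,b_1)=x,\qquad u_A(x,b_2)=-x.$$
The learner is a friend in $G^+$ and a foe in $G^-$. In both games the advice says "friend" and recommends $x=1$. The $\ell_1$ distance between stakes $x$ and $x'$ is $2|x-x'|$, so for every $\delta\in(0,2)$ we have:

| | Friend $G^+$ | Foe $G^-$ |
|---|---|---|
| Stakes at which $b_1$ is a best response | $[0,1]$ | $\{0\}$ |
| Stakes at which $b_2$ is a best response | $\{0\}$ | $[0,1]$ |
| $F(x)$ | $x$ | $-x$ |
| Unique Stackelberg strategy | $x=1$ | $x=0$ |
| $V$ | $1$ | $0$ |
| $\kappa(\delta)$ | $1-\delta/2$ | $-\delta/2$ |
| $\Gamma(\mathbf B,\mathbf B_{pred})$ | $0$ | $1$ |

Every best-response region has volume $0$ or $1$, so both games satisfy Assumption 2.1. The tie-breaking rule is immaterial, since both actions pay $0$ at $x=0$. In both games $V-\kappa(\delta)=\delta/2\in(0,1)$. Thus consistency applies in $G^+$ and robustness applies in $G^-$.

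### 3.3 Impossibility of Combining Robustness and Consistency

**Theorem 3.3** (Handina et al., 2026, Theorem 3.13, with an explicit game). *The game $G^+$ satisfies Assumption 2.1, and for every $\delta\in(0,2)$, no advice-augmented algorithm for its optimizer is both $\delta$-consistent and $\delta$-robust. This holds against the class of no-swap-regret learners, and hence against the larger class of no-regret learners.*

*In fact, for every $\delta$-robust $ALG$ there is a no-swap-regret learner in $G^+$ against which $ALG$, given exact advice, earns at most $o(T)$ in expectation, although $V=1$.*

The reason is that a robust optimizer stakes only $o(T)$ in total against a foe. A friend can therefore behave like a foe until somewhat more than this amount has been staked. Doing so costs the friend only $o(T)$ regret, and the optimizer almost never stakes enough to tell the difference.

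The range of $\delta$ is the largest possible in this example. At $\delta=0$ consistency is vacuous. At $\delta=2$, the diameter of the simplex, it asks only for payoff $-o(T)$ in $G^+$, which every no-regret algorithm obtains.

The learner in Theorem 3.3 is chosen after $ALG$, as in the original proof. The next proposition, which the theorem does not use, shows that this order is necessary in our example.

**Proposition 3.4.** *For every $\rho\ge0$, there is a single algorithm that, against any learner whose external regret never exceeds $\rho$, earns at least $T-\rho$ in $G^+$ and has regret at most $2\rho+2+O(\sqrt T)$ in $G^-$.*

The obstacle is therefore the learner's unknown regret rate. This is also why our example does not conflict with the positive result for $2\times2$ games in Handina et al. (2026, Proposition 3.12). The learners there have regret $O(T^c)$ for some $c<1$, whereas ours is only guaranteed regret $o(T)$.

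## 4 CONCLUSION

The conflict between Stackelberg consistency and no-regret robustness already appears when the optimizer has one risky action, one safe action, and one unknown bit about its opponent. Robustness limits how much the optimizer may spend to learn that bit, and a no-regret learner can afford to hide it for longer.

## Appendix

**Limitations and Future Directions.** Like the original theorem, ours is a worst-case statement about all learners with sublinear regret. Proposition 3.4 treats a known regret bound only for our two games, and we do not address that setting for general games.

## A Proof details

### A.1 Proof of Theorem 3.3

*Proof.* The hypotheses on $G^+$ and $G^-$ were checked in Section 3.2. Let $ALG$ be $\delta$-robust, and give it the advice $\mathbf B_{pred}=\mathbf A$.

**The foe.** In $G^-$, let the learner always play $b_2$. This is a best response to every stake, so the learner has zero swap regret. Let $X=\sum_{t=1}^T x_t$ be the total stake of $ALG$ in this run. The optimizer earns $-X$ and its best fixed action earns $0$, so its regret is $X$. Robustness gives $\mathbb EX=o(T)$, and hence
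$$m:=\sqrt{T(1+\mathbb EX)}=o(T).$$

**The friend.** In $G^+$, let the learner play
$$\beta_t=\begin{cases}b_2&\text{if }x_1+\dots+x_{t-1}\le m,\\ b_1&\text{otherwise.}\end{cases}$$
Its shortfall is $2x_t$ when it plays $b_2$ and $0$ when it plays $b_1$. For any sequence of stakes, the $b_2$ rounds carry total stake at most $m+1$: at most $m$ before the last such round, and at most $1$ in that round. Its swap regret is therefore at most $2(m+1)=o(T)$ against every sequence.

**The comparison.** Run $ALG$ against both learners with the same random seed. Its initial inputs are identical in the two runs. If $X\le m$, the runs coincide by induction on $t$: while the histories agree, the stakes so far sum to at most $X\le m$, so the friend also plays $b_2$. In that event $ALG$ earns $-X\le0$ against the friend, and in any event it earns at most $T$. By Markov's inequality, its expected payoff against the friend satisfies
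$$\mathbb E\sum_{t=1}^Tu_A(\alpha_t,\beta_t)\ \le\ T\,\mathbb P(X>m)\ \le\ \frac{T\,\mathbb EX}{m}\ \le\ m=o(T).$$
Consistency would require at least $(1-\delta/2)T-o(T)$. Since $\delta<2$, $ALG$ is not $\delta$-consistent. ∎

For a deterministic $ALG$ one can simply take $m=X$, and Markov's inequality is not needed.

**Remark A.1.** The original statement names only one game, although its proof also varies $\mathbf B$. If one instead reads it as allowing $ALG$ to know $\mathbf B$, the game $(\mathbf A,\mathbf 0)$ proves it. There $F(x)=x$, both best-response regions have volume $1$, and exact advice has $\Gamma=0<\delta/2=V-\kappa(\delta)$. The learner that always plays $b_2$ has zero swap regret and holds the optimizer to payoff at most $0$, so consistency fails. This variant rests on the tie-breaking convention, which Theorem 3.3 does not.

### A.2 Proof of Proposition 3.4

*Proof.* Let $y_t$ be the probability that $\beta_t$ gives to $b_1$. The optimizer plays $x_t=1$ as long as $2\sum_{s<t}(1-y_s)\le\rho$. Once this test fails, it runs multiplicative weights for the remaining rounds. With two actions and payoffs in $[-1,1]$, that algorithm has regret $O(\sqrt T)$ against every sequence of at most $T$ rounds (Cesa-Bianchi and Lugosi, 2006, Chapter 2).

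In $G^+$, the learner's external regret is $2\sum_t x_t(1-y_t)\le\rho$. All terms are nonnegative, so the test never fails. The optimizer earns $T-2\sum_t(1-y_t)\ge T-\rho$.

In $G^-$, the learner's external regret is $2\sum_t x_ty_t\le\rho$. If the first phase lasts $\tau$ rounds, then
$$2\tau=2\sum_{t\le\tau}(1-y_t)+2\sum_{t\le\tau}y_t\le(\rho+2)+\rho.$$
The first phase contributes at most $2\tau$ to the optimizer's regret, and the second contributes $O(\sqrt T)$. ∎
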